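# A Short Proof of a Corrected Performance Bound for Class-Wise Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**—Class-Wise Denoising (CWD) learns from noisy labels by rescaling the label-dependent part of a loss. Its main theorem asserts that the excess risk on the clean distribution is $\mathcal O(1/\sqrt n)$. However, that theorem is false as stated, so it cannot be proved at full strength: we give a counterexample with the logistic loss in which the excess risk stays at least $1/50$. We then prove a corrected theorem for every depth, dimension and Lipschitz decomposable loss. It contains a bias term, which has an optimal constant and vanishes for the known unbiased label weights. The proof bounds a single exponential moment and quotes only the scalar Hoeffding inequality. Under explicit conditions, the corrected bound is at most the published expression plus the bias term.

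**Index Terms**—Label noise, Centroid estimation, Excess risk, Contraction inequality.

## 1 Introduction

A classifier trained on corrupted labels is still judged on correct ones. A guarantee for label-noise learning must therefore control both the sampling error and the mismatch between the training objective and the clean risk.

Existing remedies select reliable examples [2], use noise-tolerant losses [3], or correct the loss with the label flip rates [4]. Within the last group, centroid methods [5], [6] correct only the term of the loss that involves the labels. CWD, due to Gong *et al.* [1], multiplies this term by a scalar. Its main result [1, Theorem 2] is an excess-risk bound for ReLU networks.

The standard route to such a bound uses three types of tools. The first is concentration: McDiarmid's inequality [7], and a separate estimate for the centroid [6]. The second is the contraction inequality of Ledoux and Talagrand [8, Theorem 4.12], whose classical proof distinguishes several cases. The third is the network complexity bound of Golowich *et al.* [9], which itself uses contraction and bounded differences. The terms of the bound in [1] match this route. We worked from the accepted manuscript of [1] without its supplementary proofs, so our comparison is with this route.

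In this paper, we treat the whole loss at once and stay inside one exponential moment until the last line. This removes the centroid estimate and every use of bounded differences from the main proof. We also prove the required contraction inequality in a few lines without cases.

Several ingredients are borrowed. Reducing a layer to one neuron is due to Neyshabur *et al.* [10], and doing so inside an exponential is due to [9], the closest earlier argument. The hyperbolic cosine estimate follows Pinelis [11]. Symmetrizing an exponential moment is standard [8]. The unbiased weights come from [4], [6], where excess-risk bounds are also proved for them. We have not seen our proof of contraction elsewhere, although it may be folklore.

Our contributions are the following:

1) We disprove [1, Theorem 2] and locate the error in the centroid estimator.
2) We give a short, complete proof of a corrected theorem.
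3) We state conditions under which the published expression is recovered, and show why it needs two amendments.

## 2 Empirical Risk with Reweighted Labels

Let $(X,Y)\sim D$, where $X\in\mathbb R^d$, $\|X\|\le\bar X$ and $Y\in\{\pm1\}$, with class priors $\pi_{\rm P},\pi_{\rm N}$. The noisy label $\widetilde Y$ flips a positive label with probability $\eta_{\rm P}$ and a negative label with probability $\eta_{\rm N}$. Given $Y$, the flip is independent of $X$, and $\eta_{\rm P}+\eta_{\rm N}<1$. We observe $n$ independent copies $z_i=(\mathbf x_i,\tilde y_i)$ of $(X,\widetilde Y)$.

The class $\mathcal H$ consists of the networks

$$h(\mathbf x)=\mathbf w^{(l)\top}\sigma\big(\cdots\sigma(\mathbf w^{(1)\top}\mathbf x)\big),\qquad \|\mathbf w^{(k)}\|_{\rm F}\le M^{(k)},$$

with arbitrary fixed widths, where $\sigma$ is the ReLU. Thus $|h(X)|\le B:=\bar X\prod_kM^{(k)}$. The parameter set is compact, so the minimizers below exist and the suprema are measurable.

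The loss is $\ell(t,y)=g(t)+Qyt$, where $g$ is $L_g$-Lipschitz. It suffices to assume this on $[-B,B]$, since $g$ can be continued by constants outside that interval. We write

$$\mathcal R(h)=\mathbb E\,\ell(h(X),Y),\qquad \mathcal E(h)=\mathcal R(h)-\mathcal R(h^{**}),$$

where $h^{**}$ minimizes $\mathcal R$ over $\mathcal H$.

For a fixed weight function $\omega:\{\pm1\}\to\mathbb R$, let $\hat h_\omega$ minimize

$$\hat{\mathcal R}_\omega(h)=\frac1n\sum_{i=1}^n\big[g(h(\mathbf x_i))+Q\,\omega(\tilde y_i)h(\mathbf x_i)\big]\tag{1}$$

over $\mathcal H$, and put $q=|Q|\max_y|\omega(y)|$. CWD is the choice

$$\omega(y)=\Omega y,\qquad \Omega=\frac1{1-2\pi_{\rm P}\eta_{\rm P}}+\frac1{1-2\pi_{\rm N}\eta_{\rm N}}-1 .$$

For linear $h$, Eq. (1) is then exactly [1, Eqs. (4) and (15)]. For networks it follows the first line of [1, Eq. (3)]. Section 5 treats another reading.

Finally, define

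$$\Gamma(s)=\frac{2B}{\sqrt n}\Big(2q\sqrt{2d\log\tfrac d\delta}+L_g\big(\sqrt{2l\log2}+1\big)\Big)+6s\sqrt{\frac{\log(2/\delta)}{2n}} .\tag{2}$$

The assertion of [1, Theorem 2] is that CWD satisfies $\mathcal E\le\Gamma(1)$ with probability at least $1-2\delta$. We assume $0<\delta<1/2$, since the assertion is otherwise vacuous.

## 3 Bias of the Centroid Estimator

Checking the two values of $Y$ gives

$$\mathbb E[\widetilde Y\mid X,Y]=(1-\eta_{\rm P}-\eta_{\rm N})Y+\eta_{\rm N}-\eta_{\rm P}.\tag{3}$$

Noise therefore shifts the mean label as well as shrinking it, and a scalar multiplier cannot undo the shift. The unbiasedness argument in [1, Eqs. (10) and (14)] fails because it conditions on an auxiliary label and then averages over both values of that label.

We measure the bias of $\omega$ by

$$\beta=\mathbb E\,\big|\mathbb E[\omega(\widetilde Y)-Y\mid X]\big| .$$

For CWD, Eq. (3) yields

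$$\beta\le\pi_{\rm P}|1-\Omega(1-2\eta_{\rm P})|+\pi_{\rm N}|1-\Omega(1-2\eta_{\rm N})|.$$

In contrast, $\beta=0$ for the weights of [4], [6], namely

$$\omega_0(y)=\frac{y+\eta_{\rm P}-\eta_{\rm N}}{1-\eta_{\rm P}-\eta_{\rm N}} .\tag{4}$$

Section 4.2 of [1] defines its classifier by minimizing the expected noisy risk, whereas its algorithm minimizes Eq. (1). The following counterexample covers both.

**Proposition 1.** *Take any $d$ and $l$, the logistic loss, and $\bar X=M^{(1)}=\dots=M^{(l)}=1$. Let $X$ be a fixed unit vector, $\pi_{\rm P}=0.6$, and $(\eta_{\rm P},\eta_{\rm N})=(0.3,0.1)$. Then $\mathcal E(h)\ge1/50$ holds*

1) *for every minimizer of the noisy risk $\mathbb E\,\ell(h(X),\widetilde Y)$;*
2) *for every minimizer of the expected CWD risk;*
3) *for every minimizer of the empirical CWD risk, with probability at least $1-e^{-0.0032n}$.*

The proof is in Part B of the **supplementary material** below. Since $\Gamma(1)\to0$ as $n\to\infty$, the published theorem fails under all three readings.

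## 4 Theoretical Analyses

Section 4.1 relates the bias to the variance reduction claimed for CWD. Section 4.2 presents the corrected main theorem.

### 4.1 Statistical Efficiency

Theorem 1 of [1] compares the centroid estimators obtained by multiplying $\frac1n\sum_i\tilde y_i\mathbf x_i$ by $\Omega$ and by $\Omega_0=(1-2\pi_{\rm P}\eta_{\rm P}-2\pi_{\rm N}\eta_{\rm N})^{-1}$. It says that the first has no larger variance with probability $\ln2$. Its main text does not specify the distribution of the parameters, so we specify one.

**Theorem 1.** *If $\pi_{\rm P}\eta_{\rm P}+\pi_{\rm N}\eta_{\rm N}<1/2$, then $1\le\Omega\le\Omega_0$, so the CWD estimator has no larger variance. If also $\pi_{\rm P}\eta_{\rm P}\pi_{\rm N}\eta_{\rm N}>0$, then $\Omega<\Omega_0$. For $(\pi_{\rm P},\eta_{\rm P},\eta_{\rm N})$ uniform on $[0,1]^3$ subject to $\eta_{\rm P}+\eta_{\rm N}<1$, the first hypothesis has probability $(1+\ln2)/2>\ln 2$.*

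Part C contains the proof. Under symmetric noise, $\Omega_0$ is the unbiased multiplier by Eq. (3). CWD thus lowers the variance by shrinking the estimate, and is in general biased in that case too.

### 4.2 Performance Bound

**Theorem 2.** *(Corrected performance bound) In the setting of Section 2, for every $\omega$, $l$, $d$ and $n$, with probability at least $1-2\delta$,*

$$\mathcal E(\hat h_\omega)\le2|Q|B\beta+\frac{(L_g+q)B}{\sqrt n}\left(2\sqrt{2\log\frac{2^l}\delta}+\sqrt{2\log\frac1\delta}\right).\tag{5}$$

The entire proof is Part A. The bound does not depend on the dimension or the widths. With the weights of Eq. (4), it gives the $\mathcal O(1/\sqrt n)$ convergence to the clean optimum that [1] aimed for. It compares with the published expression as follows.

**Corollary 1.** *Suppose $l\le d\log_2(d/\delta)$. Then $\mathcal E(\hat h_\omega)\le2|Q|B\beta+\Gamma(s)$ with probability at least $1-2\delta$, for each of the following choices:*

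1) *$s=L_gB$;*
2) *$s=0$, provided that $L_g\le q$ and $d\ge9$;*
3) *$s=G/3$, where $G=\max_{[-B,B]}g-\min_{[-B,B]}g$.*

The proof is in Part D. The depth condition holds whenever $l\le d$, which covers all linear models and all MLP experiments in [1]. If in addition $g$ takes values in $[0,1]$, we obtain the published expression $\Gamma(1)$ plus the bias term.

The corollary amends the published expression by the bias term and by the scale $s$. Neither can be dropped in general, as the next result shows (see Part B).

**Proposition 2.** *The constant $2$ in the bias term of Eq. (5) is optimal for CWD. Moreover, the bound $\Gamma(1)$ can fail even without label noise.*

## 5 Extension to a Linear Centroid Term

One could instead read the inner product in [1, Eq. (4)] as remaining linear in the input when $h$ is a network. Proposition 1 with $l=1$ refutes the published bound under this reading as well. Its corrected form needs no depth condition.

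**Corollary 2.** *In the label-dependent terms of both $\mathcal R$ and $\hat{\mathcal R}_\omega$, replace $h(\mathbf x)$ by $\langle\mathbf v(\mathbf w),\mathbf x\rangle$, where $\mathbf v$ is continuous and $\|\mathbf v(\mathbf w)\|\le\prod_kM^{(k)}$. Then for all $l$ and $d$, the empirical minimizer has excess risk at most $2|Q|B\beta+\Gamma(L_gB)$ with probability at least $1-2\delta$.*

This is also proved in Part D.

## 6 Conclusion and Future Work

The performance bound of CWD fails because its centroid estimator is biased. Once the bias is included or removed, a dimension-free bound follows from one exponential moment. These findings concern the theorem and do not contradict the experiments in [1].

One question remains. When $l>d\log_2(d/\delta)$, Theorem 2 still holds, but we do not prove that Corollary 1 does. That appears to require a depth-free $n^{-1/2}$ complexity bound for $\mathcal H$, which the results of [9], [12], [13] do not provide.

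## Supplementary Material

### A. Proof of Theorem 2

We use Hoeffding's inequality [14]: the average of $n$ independent variables in $[-a,a]$ exceeds its mean by at least $t>0$ with probability at most $e^{-nt^2/(2a^2)}$. We also use that, for $\Phi$ convex on $[m-|c|,m+|c|]$,

$$\Phi(m+c')+\Phi(m-c')\le\Phi(m+c)+\Phi(m-c)\qquad\text{if }|c'|\le|c|.\tag{6}$$

This holds because the left side is an even convex function of $c'$. Below, $\lambda>0$ and the $\varepsilon_i$ are independent uniform signs.

**Lemma 1.** *(Contraction) Let $T\subset\mathbb R^n$ be nonempty and bounded, and let $\varphi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi_i(0)=0$. Then*

$$\mathbb E\sup_{t\in T}e^{\lambda\sum_i\varepsilon_i\varphi_i(t_i)}\le\mathbb E\sup_{t\in T}e^{\lambda\sum_i\varepsilon_it_i}.$$

*Proof.* We replace the $\varphi_i$ by the identity one at a time. Fix all signs except $\varepsilon_i$, and let $b(t)$ be the sum of the other $n-1$ terms. Define $m$ and $c$ by the two equations

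$$m\pm c=\sup_{t\in T}\,(b(t)\pm t_i).$$

They give $b(t)+|t_i-c|\le m$ for all $t\in T$. The Lipschitz property then gives

$$\sup_{t\in T}\,(b(t)\pm\varphi_i(t_i))\le m\pm\varphi_i(c).$$

Since $|\varphi_i(c)|\le|c|$, Eq. (6) with $\Phi(s)=e^{\lambda s}$ completes the replacement. ∎

**Lemma 2.** *Let $f_h(\mathbf x,y)=\varphi(h(\mathbf x),y)$, where each $\varphi(\cdot,y)$ is $L$-Lipschitz and vanishes at $0$. With probability at least $1-\delta$,*

$$Z:=\sup_{h\in\mathcal H}\sum_{i=1}^n\big(\mathbb Ef_h-f_h(z_i)\big)\le2LB\sqrt{2n\log(2^l/\delta)} .$$

*Proof.* The case $LB=0$ is trivial. Otherwise, by homogeneity of the ReLU, we may rescale so that $L=\bar X=M^{(k)}=1$.

*The loss.* Let $(z_i')$ be an independent copy of the sample. Then

$$\begin{aligned}
\mathbb Ee^{\lambda Z/2}&\le\mathbb E\sup_he^{\frac\lambda2\sum_i\varepsilon_i(f_h(z_i')-f_h(z_i))}\\
&\le\mathbb E\sup_he^{\lambda\sum_i\varepsilon_if_h(z_i)}\le\mathbb E\sup_he^{\lambda\sum_i\varepsilon_ih(\mathbf x_i)} .
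\end{aligned}\tag{7}$$

The first step uses Jensen's inequality and the freedom to swap $z_i$ with $z_i'$. The second uses $e^{(a+b)/2}\le(e^a+e^b)/2$. The third is Lemma 1, applied conditionally on the sample.

*The layers.* Fix the sample. Put $\psi_0(\mathbf x)=\mathbf x$, $\psi_k=\sigma(\mathbf w^{(k)\top}\psi_{k-1})$, and

$$A_k=\mathbb E_\varepsilon\sup_{\mathbf w}e^{\lambda\|\sum_i\varepsilon_i\psi_k(\mathbf x_i)\|}.$$

By Cauchy–Schwarz, the last expectation in Eq. (7) is conditionally at most $A_{l-1}$. Write the columns of $\mathbf w^{(k)}$ as $r_j\mathbf u_j$, with $\|\mathbf u_j\|=1$, $r_j\ge0$ and $\sum_jr_j^2\le1$. Then

$$\Big\|\sum_i\varepsilon_i\psi_k(\mathbf x_i)\Big\|^2=\sum_jr_j^2\Big(\sum_i\varepsilon_i\sigma(\mathbf u_j^\top\psi_{k-1}(\mathbf x_i))\Big)^2\le\sup_{\|\mathbf u\|=1}\Big(\sum_i\varepsilon_i\sigma(\mathbf u^\top\psi_{k-1}(\mathbf x_i))\Big)^2 .$$

Using $e^{|a|}\le e^a+e^{-a}$, the symmetry of the signs, and then Lemma 1, we obtain

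$$A_k\le2\,\mathbb E_\varepsilon\sup_{\mathbf w,\,\|\mathbf u\|=1}e^{\lambda\sum_i\varepsilon_i\sigma(\mathbf u^\top\psi_{k-1}(\mathbf x_i))}\le2A_{k-1}.$$

*The input.* The function $\cosh\sqrt s=\sum_js^j/(2j)!$ is convex on $[0,\infty)$. For any vectors $\mathbf u,\mathbf v$, apply Eq. (6) to it with $m=\|\mathbf u\|^2+\|\mathbf v\|^2$, $c'=2\langle\mathbf u,\mathbf v\rangle$ and $c=2\|\mathbf u\|\|\mathbf v\|$. This gives

$$\mathbb E\cosh\|\mathbf u+\varepsilon_i\mathbf v\|\le\cosh\|\mathbf u\|\cosh\|\mathbf v\| .$$

Applying this $n$ times yields

$$A_0\le2\,\mathbb E_\varepsilon\cosh\Big\|\lambda\sum_i\varepsilon_i\mathbf x_i\Big\|\le2(\cosh\lambda)^n\le2e^{n\lambda^2/2}.$$

Combining the three steps,

$$\mathbb Ee^{\lambda Z/2}\le2^le^{n\lambda^2/2}.\tag{8}$$

Markov's inequality gives $P(Z>2n\lambda)\le2^le^{-n\lambda^2/2}$. Take $\lambda=\sqrt{2\log(2^l/\delta)/n}$. ∎

*Proof of Theorem 2.* Subtracting a constant, assume $g(0)=0$. Let $\mathcal R_\omega=\mathbb E\hat{\mathcal R}_\omega$. For every $h\in\mathcal H$,

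$$|\mathcal R_\omega(h)-\mathcal R(h)|=\big|Q\,\mathbb E[(\omega(\widetilde Y)-Y)h(X)]\big|\le|Q|B\beta .$$

Since $\hat{\mathcal R}_\omega(\hat h_\omega)\le\hat{\mathcal R}_\omega(h^{**})$, it follows that

$$\mathcal E(\hat h_\omega)\le2|Q|B\beta+\sup_h(\mathcal R_\omega-\hat{\mathcal R}_\omega)(h)+(\hat{\mathcal R}_\omega-\mathcal R_\omega)(h^{**}).\tag{9}$$

Bound the supremum by Lemma 2, with $\varphi(t,y)=g(t)+Q\omega(y)t$ and $L=L_g+q$. Since $|f_{h^{**}}|\le LB$, Hoeffding's inequality bounds the last term by $LB\sqrt{2\log(1/\delta)/n}$. Each bound fails with probability at most $\delta$, which proves Eq. (5). ∎

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Here $g(t)=\log(2\cosh(t/2))$ and $Q=-1/2$. Also $\mathbb EY=0.2$, $\mathbb E\widetilde Y=-0.08$, and $\Omega=1/0.64+1/0.92-1>0$. A network enters only through $t=h(X)$, and networks with a single nonzero path attain every $t\in[-1,1]$.

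The three objectives have the form $g(t)-\nu t/2$, where $\nu$ equals $\mathbb E\widetilde Y$, $\Omega\,\mathbb E\widetilde Y$ and $\frac\Omega n\sum_i\tilde y_i$, respectively. The first two values are negative. By Hoeffding's inequality, so is the third with probability at least $1-e^{-0.0032n}$.

Since $g$ is even, $\nu<0$ forces every minimizer to have $t\le0$. Its clean risk $g(t)-t/10$ is then at least $\log2$. On the other hand, $g(t)\le\log2+t^2/8$, so the clean risk at $t=2/5$ is at most $\log2-1/50$. ∎

Only the positivity of $\Omega$ was used. If $\pi_{\rm P}$ is estimated as in [1, Algorithm 1], the estimated multiplier converges to $\Omega$, so the failure still has probability tending to one.

*Proof of Proposition 2.* For the first claim, modify the preceding example by taking $\ell(t,y)=1-yt$ and $\mu=\mathbb EY\in(0,1/3)$. Then $\mathbb E\widetilde Y=0.6\mu-0.2<0$ and $\Omega>0$. With probability tending to one as $n\to\infty$, CWD selects $t=-1$ and has excess risk $2\mu$. Meanwhile $|Q|B\beta=\mu+\Omega(0.2-0.6\mu)$. The ratio of these quantities tends to $2$ as $\mu\uparrow1/3$.

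For the second claim, take no noise, $l=d=\bar X=M^{(1)}=1$, $Q=0$ and $g(t)=10t$. Let $X=1$ with probability $3/4$ and $X=-1$ otherwise. Put $n=100$ and $\delta=4^{-100}/3$. With probability $3\delta>2\delta$, all inputs equal $-1$. The learned weight is then $1$ and the excess risk is $10$, whereas $\Gamma(1)<4.36+5.03<10$. ∎

### C. Proof of Theorem 1

Put $a=2\pi_{\rm P}\eta_{\rm P}$ and $b=2\pi_{\rm N}\eta_{\rm N}$. If $a+b<1$, then

$$1\le\Omega=1+\frac a{1-a}+\frac b{1-b}\le1+\frac{a+b}{1-a-b}=\Omega_0,$$

and the second inequality is strict when $ab>0$. The two covariance matrices are $\Omega^2$ and $\Omega_0^2$ times the same matrix, which gives the variance comparison.

With probability $1/2$, both flip rates are below $1/2$, and then $a+b<1$. Otherwise we may assume by symmetry that $\eta_{\rm P}>1/2$. The pair $(u,v)=(\eta_{\rm P}-\frac12,\frac12-\eta_{\rm N})$ is then uniform on $0<u<v<\frac12$, so $r=u/v$ is uniform on $(0,1)$. The condition $a+b<1$ becomes $\pi_{\rm P}<1/(1+r)$, which has conditional probability $\int_0^1dr/(1+r)=\ln2$. ∎

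### D. Proofs of Corollaries 1 and 2

Put $u=\log(1/\delta)$ and $U=d\log(d/\delta)$, so that $u\le U/d$.

*Proof of Corollary 1.* The hypothesis says that $l\log2\le U$. Hence the large parenthesis $K$ in Eq. (5) satisfies both

$$K\le(2\sqrt2+1)\sqrt{2U}\le4\sqrt{2U}\qquad\text{and}\qquad K\le2\sqrt{2l\log2}+3\sqrt{2u}.$$

For 1), use the first estimate on $qK$ and the second on $L_gK$.

For 2), the second estimate, together with $L_g\le q$ and $u\le U/9$, gives

$$(L_g+q)K\le2L_g\sqrt{2l\log2}+4q\sqrt{2U}.$$

Only 3) uses McDiarmid's inequality [7]. It states that if changing one of $n$ independent inputs changes $V$ by at most $c/n$, then $V\le\mathbb EV+c\sqrt{u/(2n)}$ with probability at least $1-\delta$. Let $V$ be the sum of the last two terms of Eq. (9), for which $c=2(G+2qB)$ is valid. Applying Jensen's inequality to Eq. (8) with $\lambda=\sqrt{2l\log2/n}$ and undoing the rescaling gives

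$$\mathbb EV\le2(L_g+q)B\sqrt{2l\log2/n}.$$

Therefore, with probability at least $1-\delta$,

$$V\le2L_gB\sqrt{2l\log2/n}+4qB\sqrt{2U/n}+2G\sqrt{u/(2n)}\le\Gamma(G/3).\qquad∎$$

*Proof of Corollary 2.* Eq. (9) remains valid, and we split its sampling terms into the two parts of the loss.

For the part involving $g$, apply Lemma 2 and Hoeffding's inequality, each at level $\delta/2$. This part contributes at most

$$\frac{L_gB}{\sqrt n}\Big(2\sqrt{2l\log2}+3\sqrt{2\log(2/\delta)}\Big).$$

The other part is bounded by the uniform deviation of $Q\omega(\tilde y)\langle\mathbf v,\mathbf x\rangle$ over $\|\mathbf v\|\le2\prod_kM^{(k)}$. For $d\ge2$, Lemma 2 with one layer and level $\delta$ bounds it by $4qB\sqrt{2\log(2/\delta)/n}$. For $d=1$, the two-sided Hoeffding inequality at level $\delta$ bounds it by $2qB\sqrt{2\log(2/\delta)/n}$, and here $\log(2/\delta)\le2U$.

In both cases this part is at most $4qB\sqrt{2U/n}$. The two contributions sum to at most $\Gamma(L_gB)$, and the total failure probability is at most $2\delta$. ∎
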